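# Sharp coherence thresholds for sparse recovery by the ratio of $l_1$ and $l_2$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the $l_1$ and $l_2$ norms is a common replacement for the $l_1$ norm when a dictionary is too coherent for convex relaxation. We determine how much coherence it tolerates. To each nonnegative signal $x_0$ we attach a number $K(x_0)$, given up to an additive error of 2 by an explicit formula. Ratio minimization recovers $x_0$ in every dictionary whose one-sided coherence $\mu$ satisfies $1+1/\mu>K(x_0)$, and no smaller number has this property. For $s$-sparse signals, $K(x_0)\le c_*s$ with $c_*=2.0761\ldots$, and this constant is optimal even for columns of unit length. The published null space condition gives the constant 9. For long signals with uniformly distributed amplitudes, $K(x_0)\le 10s/7$, whereas $l_1$ and $l_1-l_2$ minimization need $(2-o(1))s$ for every signal. Columns outside the support may have arbitrarily large positive correlations, and recovery is stable under noise.

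**AMS 2000 subject classifications:** 94A12, 90C26.

**Keywords and phrases:** ratio of norms, coherence, exact recovery, sharp threshold.

## 1. Introduction

The ratio $\|x\|_1/\|x\|_2$ measures sparsity without regard to scale. Given a dictionary $A\in\mathbb R^{m\times n}$ with nonzero columns $a_i$, and data $b=Ax_0\ne0$ with $x_0\ge0$ and $\|x_0\|_0=s$, put $\mathcal F=\{x\ge0:Ax=b\}$. We study the problems

$$P_0:\ \min_{x\in\mathcal F}\|x\|_0,\qquad P_r:\ \min_{x\in\mathcal F}\frac{\|x\|_1}{\|x\|_2},\qquad P_d:\ \min_{x\in\mathcal F}\ \|x\|_1-\|x\|_2 .$$

Correlation between columns is measured by the one-sided coherence of Bruckstein, Elad and Zibulevsky [1]. We write

$$\mu(A)=\max_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|_2^2},\qquad N(A)=1+\frac1{\mu(A)} .$$

For unit columns, $\mu(A)$ is the usual mutual coherence. In that case $l_1$ minimization recovers $x_0$ if $N(A)>2s$ [3], and this bound is sharp [2]. Herzet, Drémeau and Soussen [4] showed that decay of the amplitudes relaxes the corresponding bound for greedy algorithms, but not for $l_1$ minimization.

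Yin, Esser and Xin [9] proved an exact recovery theorem for $P_r$. Call $x\in\mathcal F$ locally sparse if no other feasible point is supported within the support of $x$, and let $\mathcal F_L$ be the set of such points. They showed that every solution of $P_r$, $P_d$ or $P_0$ lies in $\mathcal F_L$ [9, Theorem 3.1]. Their condition for $P_r$ to recover the unique sparsest solution $x_0$ [9, Theorem 3.2] is equivalent to

$$\|x\|_0>\frac{(1+U(x))^2}{4U(x)}\,s\qquad\text{for all }x\in\mathcal F_L\setminus\{x_0\},\tag{1.1}$$

where the uniformity $U(x)$ is the smallest nonzero entry of $x$ divided by the largest. This condition involves every competing vertex of $\mathcal F$, and one very small entry in one vertex violates it. Tao and Zhang [6] made it easier to check by identifying local sparsity with linear independence of the active columns.

Other work has looked for conditions on $A$. Rahimi, Wang, Dong and Lou [5] obtained local optimality from a strengthened null space property. Xu, Narayan, Tran and Webster [8, Theorem 4.1] obtained global optimality when $\|h\|_1>3\sqrt s\,\|h\|_2$ for all nonzero $h\in\ker A$. Extensions to other norm ratios appear in [10, 11]. In terms of coherence, this condition gives recovery when $N(A)>9s$, which is the best bound we know in the literature. It is much more restrictive than the bound for $l_1$, so it cannot explain any advantage of the ratio.

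In this paper we find the coherence threshold of $P_r$ for each signal. Section 2 gives two examples, which show that the ratio can do better or worse than $l_1$. In section 3 we identify the threshold $K(x_0)$ and derive a formula for it. We then show that $N(A)>c_*s$, with $c_*=2.0761\ldots$, suffices for all $s$-sparse signals, and that $c_*$ cannot be lowered. For uniformly distributed amplitudes and large $s$, the condition $s<0.7\,N(A)$ suffices, which allows 40% more nonzero entries than the sharp bound for $l_1$. The difference of norms admits no comparable gain. The recovery guarantees for the ratio also hold for signed vectors. Section 4 treats noisy data, and section 5 concludes.

## 2. Examples in dictionaries with a prescribed kernel

All our examples use one construction. Let $h\in\mathbb R^n$ have at least two nonzero entries. Scale it so that $\|h\|_\infty=1$, and put $N=\|h\|_1$. Let $T$ be its support and $\varepsilon=\operatorname{sign}(h_T)$. Let $G$ be the block diagonal matrix that equals the identity outside $T$ and has the block

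$$G_T=\frac1{N-1}\Big(N\operatorname{diag}\big(1/|h_i|\big)_{i\in T}-\varepsilon\varepsilon^{\top}\Big).$$

By the Cauchy–Schwarz inequality, $\langle\varepsilon,v\rangle^2\le N\sum_{i\in T}v_i^2/|h_i|$, with equality exactly for multiples of $h_T$. Hence $G=A^\top A$ for some $A\in\mathbb R^{(n-1)\times n}$ whose kernel is spanned by $h$. The off-diagonal entries of $G_T$ have modulus $1/(N-1)$. Its diagonal entries are at least 1, with equality where $|h_i|=1$. Calling this dictionary $A_h$, we have

$$\ker A_h=\operatorname{span}\{h\},\qquad N(A_h)=\frac{\|h\|_1}{\|h\|_\infty}.\tag{2.1}$$

If the nonzero entries of $h$ have equal modulus, the columns of $A_h$ have unit length. This special case is the equiangular example familiar from sharpness proofs such as those in [2, 4].

Below, $c^{[j]}$ denotes $j$ copies of $c$, and

$$r(x)=\|x\|_1^2/\|x\|_2^2 .$$

**Example 1.** Let $h=((-1)^{[10]},1^{[5]})$, $A=A_h$ and $x_0=(1,2,\dots,10,0^{[5]})$, so that $N(A)=1.5s$. The feasible set is the segment from $x_0$ to $y=(0,1,\dots,9,1^{[5]})$. We have

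$$\|x_0\|_1=55,\quad\|x_0\|_2^2=385,\qquad\|y\|_1=50,\quad\|y\|_2^2=290 .$$

Thus $l_1$ and $l_1-l_2$ minimization both select $y$, while $P_r$ selects the sparsest solution $x_0$. Condition (1.1) fails, since $U(y)=1/9$ and $\|y\|_0=14$. The condition of [8] fails too.

**Example 2.** Let $x_0=(4,1^{[14]},0^{[16]})$, $y=(5,0^{[14]},1^{[16]})$ and $A=A_{y-x_0}$. The columns have unit length and $N(A)=31>2s$, so $l_1$ minimization recovers every 15-sparse vector. However, $r(y)=441/41<324/30=r(x_0)$, so $P_r$ misses $x_0$.

A sharp theory for the ratio must therefore take the amplitudes of $x_0$ into account.

## 3. Exact recovery theory

Throughout, $S$ is the support of $x_0$. Vectors of different lengths are compared after padding with zeros.

### 3.1. The threshold of $l_1/l_2$ for a given signal

Because feasible points are nonnegative, some correlations can be ignored.

**Definition 3.1.** *Let $\mu_S(A)$ be the least $\mu\ge0$ such that, for all $i\ne j$,*

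$$|\langle a_i,a_j\rangle|\le\mu\|a_i\|_2^2\ \text{ if } i\in S\text{ or }j\in S,\qquad \langle a_i,a_j\rangle\ge-\mu\|a_i\|_2^2\ \text{ if }i,j\notin S .$$

*Put $N_S(A)=1+1/\mu_S(A)\in(1,\infty]$.*

Clearly $N_S(A)\ge N(A)$. Positive correlations between columns outside $S$ are unrestricted, so $N_S(A)$ can be large even when the mutual coherence is 1.

**Definition 3.2.** *The threshold of $x_0$ is*

$$K(x_0)=\sup\Big\{\frac{\|y-x_0\|_1}{\|y-x_0\|_\infty}:\ y\ge0,\ y\notin\{0,x_0\},\ r(y)\le r(x_0)\Big\},$$

*where $y$ ranges over vectors of any finite length.*

This is a nonconvex problem of unbounded dimension. We reduce it to a problem in two scalar variables. For $0<\sigma\le1$, put $v_\sigma=(1+\sigma)/(2\sigma)$ and

$$g_\sigma(v)=\begin{cases}v,&0\le v\le1,\\ (2-v)\big(1-\sigma(v-1)\big),&1\le v\le v_\sigma,\\ v\big(\sigma(v+1)-1\big),&v\ge v_\sigma .\end{cases}$$

Define

$$B(x,\sigma)=\frac{(1+\sigma)^2}{4\sigma}\,r(x)+\sum_i g_\sigma(x_i),\qquad \widehat K(x_0)=\sup_{\lambda>0}\ \min_{0<\sigma\le1}B(\lambda x_0,\sigma).\tag{3.1}$$

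The minimum exists because $B$ is continuous in $\sigma$ and tends to infinity as $\sigma\to0$.

**Theorem 3.1.** *Let $x_0\ge0$ be nonzero.*

*(a) If $N_S(A)>K(x_0)$, and in particular if $N(A)>K(x_0)$, then $x_0$ is the unique solution of $P_r$.*

*(b) For every $N<K(x_0)$ there is a dictionary with $N(A)>N$ for which $x_0$ is not the unique solution of $P_r$.*

*(c) $\widehat K(x_0)-2\le K(x_0)\le\widehat K(x_0)$.*

The proof uses four lemmas. The first adapts a standard coherence estimate [1, 3] to the sign constraint.

**Lemma 3.1.** *Let $\mu=\mu_S(A)$, and suppose $h_j\ge0$ for all $j\notin S$. Then, for every $i$,*

$$(1+\mu)|h_i|\le\mu\|h\|_1+\|Ah\|_2/\|a_i\|_2 .$$

*With $\mu=\mu(A)$, this holds for all $h$.*

*Proof.* Start from
$$\|a_i\|_2^2h_i=\langle a_i,Ah\rangle-\sum_{j\ne i}\langle a_i,a_j\rangle h_j .$$
If $i\in S$, or if $\mu=\mu(A)$, take absolute values. Otherwise $h_i=|h_i|$, and $-\langle a_i,a_j\rangle h_j\le\mu\|a_i\|_2^2|h_j|$ for every $j\neq i$. In each case, divide by $\|a_i\|_2^2$ and add $\mu|h_i|$ to both sides. □

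**Lemma 3.2.** *Put $u_i=x_{0,i}\|x_0\|_1/\|x_0\|_2^2$ and $K_{\rm loc}(x_0)=s+\sum_{i\in S}|1-u_i|$. Then $K(x_0)\ge K_{\rm loc}(x_0)$ and $K(x_0)>s$. For each integer $N$ with $s<N<K_{\rm loc}(x_0)$, there is a dictionary with unit columns and $N(A)=N$ for which $x_0$ is not a local minimizer of $P_r$.*

*Proof.* If the nonzero entries of $x_0$ are all equal, then $K_{\rm loc}=s$. Moving them to a disjoint support gives $K\ge2s$.

Otherwise $K_{\rm loc}>s$. Take any real $N\in(s,K_{\rm loc})$. On $S$, let $h_i=1$ if $u_i>1$, and $h_i=-1$ if not. Outside $S$, choose entries in $[0,1]$ with sum $N-s$, all equal to 1 if $N$ is an integer. Then

$$\frac{d}{d\epsilon}\log\frac{\|x_0+\epsilon h\|_1}{\|x_0+\epsilon h\|_2}\bigg|_{\epsilon=0^+}=\frac{N-s+\sum_{i\in S}(1-u_i)h_i}{\|x_0\|_1}=\frac{N-K_{\rm loc}}{\|x_0\|_1}<0 .$$

Hence $K\ge N$. For the last assertion, take $A=A_h$. □

**Lemma 3.3.** *Let $x\ge0$ and $y$ be nonzero real vectors with $\|y-x\|_\infty\le1$ and $r(y)\le r(x)$. Then $\|y-x\|_1\le B(x,\sigma)$ for all $\sigma\in(0,1]$.*

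*Proof.* We first show that, for $v\ge0$,

$$g_\sigma(v)=\max_{|w-v|\le1}\big\{|w-v|-|w|+\sigma|w|(|w|-1)\big\},\tag{3.2}$$

and that the maximum is attained at $w=(v-1)_+$ if $v\le v_\sigma$, and at $w=v+1$ if $v\ge v_\sigma$.

An admissible $w<0$ has $|w|\le1$, so its value is at most $v$, the value at $w=0$. On $w\ge0$ the expression is convex, so only $w=(v-1)_+$ and $w=v+1$ matter. If $v\le1$, their values are $v$ and $v(\sigma(v+1)-1)\le v$. If $v\ge1$, their values are the second and third expressions defining $g_\sigma$. The third minus the second equals $4\sigma(v-v_\sigma)$. This proves the claim.

Summing (3.2) over all coordinates gives

$$\|y-x\|_1\le(1+\sigma)\|y\|_1-\sigma\|y\|_2^2+\sum_ig_\sigma(x_i).$$

Finally,

$$(1+\sigma)\|y\|_1\le(1+\sigma)\sqrt{r(x)}\,\|y\|_2\le\sigma\|y\|_2^2+\frac{(1+\sigma)^2}{4\sigma}r(x).\qquad\square$$

**Lemma 3.4.** *Every nonzero $x\ge0$ satisfies $\min_\sigma B(x,\sigma)\le K(x)+2$.*

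*Proof.* Let $S$ be the support of $x$, $s=|S|$ and $r=r(x)$, and let $\sigma$ be a minimizer. For $i\in S$, put $y_i=(x_i-1)_+$ if $x_i<v_\sigma$, and $y_i=x_i+1$ if $x_i>v_\sigma$. At a tie $x_i=v_\sigma$, either value is allowed. Set

$$E=\sum_{i\in S}y_i(y_i-1),\qquad d=\sigma E-\frac{r(1-\sigma^2)}{4\sigma}.$$

We claim that the ties can be resolved so that $0\le d\le2$. If every tie takes the lower value, then $d/\sigma$ is the left derivative of $B(x,\cdot)$ at $\sigma$, so $d\le0$. If every tie takes the upper value, then $d\ge0$. Indeed, for $\sigma<1$ the number $d/\sigma$ is then the right derivative, and for $\sigma=1$ each $y_i$ is either 0 or at least 2. Switching one tie increases $d$ by $\sigma(4v_\sigma-2)=2$, and the claim follows. In particular, $E\ge0$.

Now put

$$D=\sum_{i\in S}\big(|y_i-x_i|-y_i\big),\qquad Y=\frac r2+\sqrt{\frac{r^2}4+rE},\qquad p=\frac r{4\sigma}\ge\frac14 .$$

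Since $\sigma(r/4+E)=p+d$, we have $Y=r/2+2\sqrt{p(p+d)}$. By (3.2), $B(x,\sigma)=D+r/2+2p+d$. Therefore

$$B(x,\sigma)-D-Y=\big(\sqrt{p+d}-\sqrt p\big)^2\le\Big(\frac32-\frac12\Big)^2=1 .$$

Let $L=\lfloor Y-\sum_{i\in S}y_i\rfloor$. If $L\le0$, then
$$B(x,\sigma)<\sum_{i\in S}|y_i-x_i|+2\le s+2,$$
and Lemma 3.2 finishes the proof.

If $L\ge1$, complete $y$ with $L$ entries equal to 1 outside $S$. Then $Y-1<\|y\|_1\le Y$ and $\|y\|_2^2=\|y\|_1+E$. Since $\xi^2\le r(\xi+E)$ for $0\le\xi\le Y$, we get $r(y)\le r$. Also $\|y-x\|_\infty=1$, so

$$K(x)\ge\|y-x\|_1=D+\|y\|_1>B(x,\sigma)-2.\qquad\square$$

*Proof of Theorem 3.1.* (a) Let $y\in\mathcal F\setminus\{x_0\}$ and $h=y-x_0$. Lemma 3.1 gives $\|h\|_1/\|h\|_\infty\ge N_S(A)>K(x_0)$. Hence $r(y)>r(x_0)$.

(b) Since $K(x_0)>s$, we may choose $y$ in Definition 3.2 so that $h=y-x_0$ satisfies $\|h\|_1/\|h\|_\infty>\max\{N,s\}$. Then $h$ has more than $s$ nonzero entries, so $A_h$ is defined and $A_hx_0\ne0$. By (2.1), $N(A_h)>N$, and $y$ is a feasible point with $r(y)\le r(x_0)$.

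(c) Given $y$ as in Definition 3.2, apply Lemma 3.3 to $\lambda x_0$ and $\lambda y$ with $\lambda=1/\|y-x_0\|_\infty$. This gives the upper bound. The lower bound follows from Lemma 3.4, since $K(\lambda x_0)=K(x_0)$. □

**Remark 3.1.** Lemma 3.3 does not require $y\ge0$. After changing the signs of columns, the same proof shows that a real vector $x_0$ uniquely minimizes the ratio over $\{x\in\mathbb R^n:Ax=b\}$ whenever $N(A)>\widehat K(|x_0|)$. The upper bounds in sections 3.2 and 3.3 are proved for $\widehat K$, so they cover this signed problem as well.

The threshold can also be used one vertex at a time. This gives a statement that contains [9, Theorem 3.2].

**Corollary 3.1.** *Suppose that $P_r$ has a solution, and that each $x\in\mathcal F_L\setminus\{x_0\}$ satisfies at least one of the following conditions:*

*(i) $\|x-x_0\|_1>K(x_0)\|x-x_0\|_\infty$;*

*(ii) for some $U\in(0,1]$, more than $\frac{(1+U)^2}{4U}r(x_0)$ entries of $x$ are at least $U\|x\|_\infty$.*

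*Then $x_0$ is the unique solution of $P_r$.*

*Proof.* By [9, Theorem 3.1], it suffices to show that $r(x)>r(x_0)$ for each such $x$. Under (i), this follows from Definition 3.2. For (ii), put $\varphi(u)=u(2-u)$. Every nonzero $x\ge0$ satisfies

$$r(x)=\max_t\sum_i\varphi(tx_i),\qquad\text{with the maximum at } t=\|x\|_1/\|x\|_2^2.\tag{3.3}$$

At $t=2/((1+U)\|x\|_\infty)$, all terms are nonnegative, and those counted in (ii) are at least $4U/(1+U)^2$. □

Condition (1.1) implies (ii), because $r(x_0)\le s$. The existence assumption is implicit in [9], and it is needed. If $x_0=(1,1,1,0,0)$ and $\ker A$ is spanned by $(0,0,0,1,1)$, then $\mathcal F_L=\{x_0\}$, yet the ratio tends to $\sqrt2<\sqrt3$ along the feasible ray. Theorem 3.1 needs no such assumption.

### 3.2. Exact recovery of all $s$-sparse signals

Define

$$k=\max_{0\le w\le1}\frac{w(1-w)(3+w)}{1-w+3w^2+w^3},\qquad c_*=\frac1{1-k^2}.\tag{3.4}$$

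In this quotient the denominator exceeds the numerator by $(1-2w)^2+w^2+2w^3$, so $k<1$. The derivative of the quotient has the sign of $3-4w-10w^2-4w^3-w^4$. The maximizer is therefore the unique positive root $w_*=0.36465\ldots$ of this polynomial. This gives $k=0.71995\ldots$ and $c_*=2.0761\ldots$.

**Theorem 3.2.** *(a) If $\|x_0\|_0=s$, then $\widehat K(x_0)\le c_*s$. Consequently, if $N_S(A)>c_*s$, then $x_0$ is the unique solution of both $P_0$ and $P_r$.*

*(b) There is an absolute constant $C$ with the following property. For every large $s$, there are a dictionary with unit columns and $N(A)\ge c_*s-C$, and an $s$-sparse $x_0\ge0$ that uniquely solves $P_0$ but does not solve $P_r$.*

To prove this, we write $B$ as a sum over coordinates. Put $z=1/v_\sigma$, which runs through $(0,1]$ as $\sigma$ does. Then
$$\varphi(z)=\frac{4\sigma}{(1+\sigma)^2},\qquad \frac{\varphi(zw)}{\varphi(z)}=w-\sigma w(w-1).$$
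For $x=\lambda x_0$ and $t=\|x\|_1/\|x\|_2^2$, equations (3.2) and (3.3) give $B(x,\sigma)=\sum_{i\in S}F_{t,z}(x_i)$, where

$$F_{t,z}(v)=\begin{cases}v+\varphi(tv)/\varphi(z),&0\le v\le1,\\ 1+\big[\varphi(tv)-\varphi(z(v-1))\big]/\varphi(z),&1\le v\le1/z,\\ 1+\big[\varphi(tv)-\varphi(z(v+1))\big]/\varphi(z),&v\ge1/z .\end{cases}\tag{3.5}$$

**Lemma 3.5.** *For every $t>0$ there is $z\in(0,1]$ such that $F_{t,z}(v)\le c_*$ for all $v\ge0$.*

*Proof.* Put $q=c_*-1=k^2/(1-k^2)$. For $k<\tau<1$, let

$$z=z(\tau)=\frac{(1+k)(1-\tau)}{1-k\tau}\in(0,1),\qquad t=t(\tau)=\frac z\tau .$$

Direct substitution gives

$$2-z=\frac{(1-k)(1+\tau)}{1-k\tau},\qquad 1-\tau+\tau z=\frac{1-\tau^2}{1-k\tau},\qquad c_*\varphi(z)=\frac{1-\tau^2}{(1-k\tau)^2}.$$

We also have
$$\varphi(u)-\varphi(\tau u+z)=-\varphi(z)+2(1-\tau+\tau z)u-(1-\tau^2)u^2 .$$
Completing the square with $u=tv$ yields

$$q\varphi(z)-\varphi(tv)+\varphi(z(v+1))=(1-\tau^2)\Big(tv-\frac1{1-k\tau}\Big)^2\ge0.\tag{3.6}$$

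Next, with $w=k\tau/(1+k)\in(0,1)$,

$$\begin{aligned}q\varphi(z)-\varphi(t)&=\frac{z}{\tau^2(1-k\tau)}\Big[\frac{k^2\tau^2(1+\tau)}{1+k}+2k\tau^2-(3+k)\tau+1+k\Big]\\&=\frac{(1+k)z}{k\tau^2(1-k\tau)}\Big[k(1-w+3w^2+w^3)-w(1-w)(3+w)\Big]\ge0,\end{aligned}\tag{3.7}$$

where the inequality is the definition of $k$.

The function $t(\tau)$ tends to 0 as $\tau\to1$, and to $1/k>1$ as $\tau\to k$. So every $t\in(0,1]$ equals $t(\tau)$ for some $\tau$, and we take $z=z(\tau)$. We check the three ranges in (3.5).

- For $v\le1$, we have $\varphi(tv)\le\varphi(t)\le q\varphi(z)$ by (3.7).
- For $1\le v\le1/z$, the function $\varphi(tv)-\varphi(z(v-1))$ is concave, because $t>z$. Its derivative at $v=1$ is $2t(1-t-\tau)$, which is nonpositive because $t\ge z\ge1-\tau$. Hence the function is at most $\varphi(t)\le q\varphi(z)$.
- For $v\ge1/z$, use (3.6).

In each range, $F_{t,z}(v)\le1+q=c_*$.

For $t>1$, use the value of $z$ chosen for $t=1$. If $v\le1$, then $\varphi(tv)\le\varphi(1)\le q\varphi(z)$. If $v\ge1$, then $\varphi(tv)\le\varphi(v)$, so $F_{t,z}(v)\le F_{1,z}(v)\le c_*$. □

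*Proof of Theorem 3.2.* (a) Lemma 3.5 gives $\widehat K(x_0)\le c_*s$, and Theorem 3.1 gives the claim for $P_r$. A second feasible point with at most $s$ nonzero entries would differ from $x_0$ by a vector $h$ with $\|h\|_1\le2s\|h\|_\infty$. This contradicts Lemma 3.1.

(b) Let $\tau_*=(1+k)w_*/k\approx0.871$, which lies in $(k,1)$. Put
$$z_*=z(\tau_*),\qquad t_*=t(\tau_*)\approx0.682,\qquad M=\frac1{t_*(1-k\tau_*)}\approx3.93 .$$
At $\tau=\tau_*$, equality holds in (3.7), and it holds in (3.6) for $v=M$.

Since $t_*<1<t_*M$, there is $\theta\in(0,1)$ with $\theta M\varphi'(t_*M)+(1-\theta)\varphi'(t_*)=0$. Consider the concave quadratics

$$X(t)=\theta\varphi(tM)+(1-\theta)\varphi(t),\qquad Z(z)=\theta\varphi(z(M+1))+q\varphi(z).$$

By the choice of $\theta$, we have $X'(t_*)=0$. Adding $\theta$ times (3.6) at $v=M$ to $1-\theta$ times (3.7) shows that
$$Z(z(\tau))-X(t(\tau))\ge0\qquad(k<\tau<1),$$
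with equality at $\tau_*$. The derivative in $\tau$ therefore vanishes at $\tau_*$. As $z'(\tau_*)\ne0$, we obtain $Z'(z_*)=0$. Hence $\max Z=Z(z_*)=X(t_*)=\max X$, that is,

$$\frac{(\theta(M+1)+q)^2}{\theta(M+1)^2+q}=\frac{(\theta M+1-\theta)^2}{\theta M^2+1-\theta}.\tag{3.8}$$

Regard both sides as smooth functions of $(\theta,q)$. The logarithmic derivative of the left side with respect to $q$ is
$$\frac2{\theta(M+1)+q}-\frac1{\theta(M+1)^2+q}>0 .$$
Let $j=\lceil\theta s\rceil$ and $L=\lfloor qs\rfloor-C_0$. By Taylor's formula, if the integer constant $C_0$ is large enough, then for all large $s$ the left side at $(j/s,L/s)$ is strictly smaller than the right side. This means that

$$x_0=(M^{[j]},1^{[s-j]},0^{[L]}),\qquad y=((M+1)^{[j]},0^{[s-j]},1^{[L]})$$

satisfy $r(y)<r(x_0)$.

All entries of $h=y-x_0$ are $\pm1$. So $A_h$ has unit columns, and $N(A_h)=s+L\ge c_*s-C_0-1$. For large $s$ this exceeds $2s$, and then $x_0$ uniquely solves $P_0$, as in (a). □

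### 3.3. Exact recovery beyond the $l_1$ bound

The worst signals found above have just two amplitudes. When the amplitudes are evenly spread, the threshold is much lower.

**Theorem 3.3.** *For each $s$, let $x_0$ have $s$ nonzero entries, all in $(0,1]$. Suppose that their empirical distribution converges weakly to the uniform distribution on $[0,1]$ as $s\to\infty$. Then, for all large $s$,*

$$\Big(\frac{17}{12}-o(1)\Big)s\le K(x_0)\le\widehat K(x_0)\le\frac{10}7s .$$

*In particular, $x_0$ is the unique solution of $P_r$ in every dictionary with $s<0.7\,N_S(A)$.*

The hypothesis holds for the entries $1/s,2/s,\dots,1$, and almost surely for independent uniform entries. The two constants are $1.416\ldots$ and $1.428\ldots$. The lower one comes from Lemma 3.2, so it applies to unit columns too.

*Proof.* We have $r(x_0)/s\to3/4$ and $\|x_0\|_1/\|x_0\|_2^2\to3/2$. Hence

$$\frac{K_{\rm loc}(x_0)}s\to1+\int_0^1\Big|1-\frac32\xi\Big|\,d\xi=\frac{17}{12},$$

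and Lemma 3.2 gives the lower bound.

For the upper bound, first let $\lambda\ge100$. For large $s$, the vector $x=\lambda x_0$ has $t\le0.016$. Choose $z=t$. For $v\ge1$, formula (3.5) gives

$$F_{t,t}(v)=\frac{2(1+|1-tv|)}{2-t}.$$

On $[0,1]$ the left side is increasing and the right side is decreasing, so the right side is an upper bound there as well. Thus $B(x,\sigma)\le K_{\rm loc}(x_0)/0.992$. This is less than $10s/7$ for large $s$, because $17/12<0.992\cdot10/7$.

It remains to treat $\lambda\le100$. The function $g_\sigma(\lambda\xi)$ is jointly continuous in $(\lambda,\sigma,\xi)$. So $B(\lambda x_0,\sigma)/s$, extended continuously to $\lambda=0$, converges uniformly on compact subsets of $[0,100]\times(0,1]$ to

$$\bar B(\lambda,\sigma)=\frac{3(1+\sigma)^2}{16\sigma}+\int_0^1g_\sigma(\lambda\xi)\,d\xi .$$

By compactness of $[0,100]$, it suffices to find, for each $\lambda$, some $\sigma$ with $\bar B(\lambda,\sigma)<10/7$.

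For $\lambda\le1$, we have $\bar B(\lambda,1)=3/4+\lambda/2\le5/4$. For $\lambda\ge1$,

$$\int_0^\lambda g_\sigma(v)\,dv=\frac12+\int_1^\lambda(2-v)\big(1-\sigma(v-1)\big)\,dv+2\sigma(\lambda-v_\sigma)_+^2 .$$

Bounding $(\lambda-v_\sigma)_+^2$ by $(\lambda-v_\sigma)^2$ and expanding, we get

$$\bar B(\lambda,\sigma)\le\frac38-\frac\lambda2+\alpha\sigma+\frac\beta\sigma,\qquad\alpha=\frac3{16}+\frac{\lambda^2}3+\frac\lambda2-\frac1{3\lambda},\quad\beta=\frac3{16}+\frac1{2\lambda}.$$

Since $\alpha\ge\beta$, we may take $\sigma=\sqrt{\beta/\alpha}$. It then suffices to show that $2\sqrt{\alpha\beta}<\lambda/2+59/56$. Now

$$\Big(\frac\lambda2+\frac{59}{56}\Big)^2-4\alpha\beta=\frac\lambda{84}-\frac3{98}-\frac1{8\lambda}+\frac2{3\lambda^2}.$$

The inequality of arithmetic and geometric means gives
$$\frac1{8\lambda}\le\frac1{3\lambda^2}+\frac3{256},\qquad\frac\lambda{168}+\frac\lambda{168}+\frac1{3\lambda^2}\ge\frac3{44}.$$
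So the difference is at least $\frac3{44}-\frac3{98}-\frac3{256}>0$. □

### 3.4. Comparison with $l_1-l_2$

For the difference of norms, the amplitudes affect the threshold only at order $\sqrt s$. With $N(A)$ in place of $N_S(A)$, part (a) below follows from the work of Tran and Webster [7], and our proof uses their idea of majorization.

**Theorem 3.4.** *(a) If $N_S(A)>2s$, then $x_0$ is the unique solution of $P_d$.*

*(b) For every $x_0$ and every integer $N$ with $s<N<2s-\sqrt{r(x_0)}$, there is a dictionary with unit columns and $N(A)=N$ for which $x_0$ is not a local minimizer on $\mathcal F$ of either $\|x\|_1-\|x\|_2$ or $\|x\|_1$.*

*Proof.* (a) Let $y=x_0+h\in\mathcal F$ with $h\ne0$. Scale so that $\|h\|_\infty=1$, and order the entries of $x_0$ decreasingly. By Lemma 3.1, $\sum_{i\notin S}h_i>s$. Hence $H=\sum_ih_i>0$ and $\|y\|_0>s$.

Delete any $p$ coordinates of $y$, where $1\le p<s$. At least $s-p$ coordinates in $S$ remain, and their sum is at least $\sum_{i>p}x_{0,i}-(s-p)$. The remaining coordinates outside $S$ have sum greater than $s-p$. The total that remains therefore exceeds $\sum_{i>p}x_{0,i}$.

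It follows that $y$ is majorized by $x_0+He_1$, and it is not a permutation of that vector. Thus $\|y\|_2<\|x_0+He_1\|_2\le\|x_0\|_2+H$, while $\|y\|_1=\|x_0\|_1+H$.

(b) Take $A=A_h$, where $h=-1$ on $S$ and $h=1$ on $N-s$ other coordinates. The derivatives of the two objectives at $x_0$ in the feasible direction $h$ are $N-2s+\sqrt{r(x_0)}$ and $N-2s$. Both are negative. □

## 4. Noisy data and the penalized model

The condition for exact recovery also gives stability.

**Theorem 4.1.** *Let the columns of $A$ have length at least 1, and suppose $N_S(A)>K=K(x_0)$. Put $\eta=1-(K-1)\mu_S(A)>0$. Then every nonzero $y\ge0$ with $r(y)\le r(x_0)$ satisfies*

$$\|y-x_0\|_\infty\le\frac{\|A(y-x_0)\|_2}\eta,\qquad\|y-x_0\|_2\le\frac{\sqrt K\,\|A(y-x_0)\|_2}\eta .$$

*Proof.* The vector $h=y-x_0$ satisfies $\|h\|_1\le K\|h\|_\infty$. Substituting this in Lemma 3.1 gives the first bound. The second follows from $\|h\|_2^2\le\|h\|_1\|h\|_\infty$. □

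Suppose that $\|Ax_0-b\|_2\le\epsilon$. Any minimizer $y$ of the ratio over nonzero $x\ge0$ with $\|Ax-b\|_2\le\epsilon$ then satisfies $\|y-x_0\|_\infty\le2\epsilon/\eta$.

The theorem also applies to the objective $\frac12\|Ax-b\|_2^2+\gamma\|x\|_1/\|x\|_2$ used for computation in [9]. Let $b=Ax_0$, and let $y\ge0$ be a nonzero point whose objective value is at most that of $x_0$. Then $r(y)\le r(x_0)$ and $\|Ay-b\|_2^2\le2\gamma(\sqrt s-1)$. Hence $\|y-x_0\|_\infty\le\sqrt{2\gamma(\sqrt s-1)}/\eta$.

## 5. Discussion and conclusion

We have determined the one-sided coherence that ratio minimization tolerates for each nonnegative signal. In the worst case it recovers about $0.4817\,(1+1/\mu)$ nonzero entries, less than 4% below the bound for $l_1$. For evenly spread amplitudes and large $s$, it recovers about $0.7\,(1+1/\mu)$, a level that no coherence guarantee for $l_1$ or $l_1-l_2$ can reach.

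Two questions remain open. The converse in Theorem 3.1(b) may use columns of unequal length. The lower bounds in Theorems 3.2 and 3.3 use unit columns, but for a general signal the threshold among such dictionaries could be smaller than $K(x_0)$. Also, our exact recovery results concern global minimizers. We do not know whether a descent method reaches $x_0$ throughout the range $K(x_0)<N(A)\le2s$.
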